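\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\fl}{\mathrm{fl}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Qh}{\widehat{Q}}

\title{A short proof of the residual gap bound for\\ block Lanczos-type solvers with inexact orthonormalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The attainable accuracy of a block Lanczos-type solver is limited by the gap between its true and recursively updated residuals.
Aihara, Imakura, and Morikuni [arXiv:2412.19488, Theorem~4.1] bounded this gap for block recursions whose direction matrices are orthonormalized by Givens rotations or Householder transformations.
They assume the standard rounding error models, a zero initial guess, and a unit roundoff that is small in terms of the dimensions.
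We give a short proof of their bound, with a smaller constant and a slightly weaker condition on the unit roundoff.
The proof shows that the computed correction to the residual is an accurate product of the coefficient matrix and the computed correction to the approximation.
This takes two applications of the triangle inequality, neither of which involves the iterates, and the bound then follows from a telescoping sum.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy of block iterative solvers for the linear systems
\begin{align*}
AX = B,\quad A \in \mathbb{R}^{n \times n},\quad B \in \mathbb{R}^{n \times s},
\end{align*}
where $A$ is nonsingular, has at most $m$ nonzero entries in each row, and $s \leq n$.
Our purpose is to simplify the proof of the main theorem of Aihara, Imakura, and Morikuni~\cite{AIM24}.
We begin with that theorem, its existing proof, and the earlier ideas on which we draw.

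\subsection{Block recursions and their residual gap}

Many block Lanczos-type solvers advance along a direction matrix $P_{i-1} \in \mathbb{R}^{n\times s}$.
Stabilized implementations replace it by its computed Q-factor $\Qh_{i-1} \in \mathbb{R}^{n\times s}$ and update the approximation and residual by
\begin{align}
X_i = X_{i-1} + \Qh_{i-1}\alpha_{i-1},\quad R_i = R_{i-1} - (A\Qh_{i-1})\alpha_{i-1},\quad i = 1,2,\dots, \label{rec}
\end{align}
where $\alpha_{i-1} \in \mathbb{R}^{s\times s}$ depends on the solver.
Rounding errors open a \emph{residual gap}
\begin{align*}
G_{R_k} := (B - AX_k) - R_k,
\end{align*}
whose size determines the true residual norm once $R_k$ is negligible.

We write $\|\cdot\|$ for the Frobenius norm, $\uu$ for the unit roundoff, and $\gamma_j := j\uu/(1-j\uu)$ for $j\uu<1$.
The error of the orthonormalization is described by
\begin{align}
p := c\nu,\quad \nu := \begin{cases} n+s-2 & \text{for Givens rotations},\\ ns & \text{for Householder transformations},\end{cases} \label{p}
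\end{align}
where $c \geq 1$ is the small integer constant in the standard analysis of the QR decomposition~\cite{Higham}.
In this notation, the result in question is the following.

\begin{theorem}[{\cite[Theorem~4.1]{AIM24}}]\label{th:AIM}
Let \eqref{rec} be run in finite precision arithmetic from $X_0 = O$ and $R_0 = B$, with Givens or Householder Q-factors, under the error models of section~\ref{sec:models}.
Suppose that
\begin{align}
c\left[(\nu+s)(\sqrt{s}+1)+1\right]\uu < \tfrac12 \quad\text{and}\quad (m+3s)\uu < 1. \label{asmAIM}
\end{align}
Then, for $k\geq 1$,
\begin{align}
\|G_{R_k}\| < \left(8\sqrt{s}\,\gamma_{m+3s} + \gamma_1\right) k \|A\| \max_{0<i\leq k}\|X_i\| + k\gamma_1 \max_{0<i\leq k}\|R_i\|, \label{boundAIM}
\end{align}
unless $B = X_1 = \dots = X_k = O$, in which case both sides are zero.
\end{theorem}

The trivial exception is not stated in~\cite{AIM24}, but the strict inequality requires it.
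The theorem applies in particular to the block cross-interactive residual smoothing of~\cite{AIM24}, whose smoothed sequences satisfy recursions of the form~\eqref{rec}.

\subsection{Earlier analyses}

Writing the residual gap as a sum of local errors is classical for a single right-hand side; see Sleijpen and van der Vorst~\cite{SV} and Greenbaum~\cite{Greenbaum}.
For block solvers, Tadano, Sakurai, and Kuramashi~\cite{TSK} traced the gap to the discrepancy between the computed values of $(AP)\alpha$ and $A(P\alpha)$, and designed the block BiCGGR method to avoid it.
In a first-order analysis of the $s$-step conjugate gradient method, Carson~\cite[section~4.1]{Carson} controlled the coordinates of a computed vector through the condition number of the basis.
Aihara et al.~\cite[Theorem~2.2]{AIM22} obtained a first-order bound for \eqref{rec} when the direction matrix $Q$ has exactly orthonormal columns, using the identity $\|Q\|\|\alpha\| = \sqrt{s}\,\|Q\alpha\|$.

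Theorem~\ref{th:AIM} requires neither exact orthonormality nor the omission of higher-order terms.
The only proof known to us is that in \cite[section~4]{AIM24}, which measures the errors in $X_i$ and $R_i$ separately, against the exact products $\Qh_{i-1}\alpha_{i-1}$ and $A\Qh_{i-1}\alpha_{i-1}$.
These errors are bounded in terms of $\|\alpha_{i-1}\|$, which is in turn bounded in terms of the iterates and the error in $X_i$.
The resulting implicit inequality is solved and substituted into three error terms, and the constants are then simplified for Givens and Householder in parallel.
A variant in \cite[Appendix~A]{AIM24} follows the same steps for Q-factors of the form $Q(I_s+\Delta I)$.
It is shorter, but leaves its constants as quotients involving $\|\Delta I\|$ and does not derive~\eqref{boundAIM}.

\subsection{Comparison of the computed corrections}

We work with the two matrices that the computer actually adds to $X_{i-1}$ and subtracts from $R_{i-1}$.
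With $\fl(\cdot)$ denoting a floating point result, they are
\begin{align}
D_i := \fl(\Qh_{i-1}\alpha_{i-1}),\quad W_i := \fl\bigl(\fl(A\Qh_{i-1})\alpha_{i-1}\bigr). \label{DW}
\end{align}
Thus $W_i - AD_i$ is the discrepancy singled out in~\cite{TSK}.
The simplification comes from bounding it relative to the \emph{computed} correction:
\begin{align*}
\|W_i - AD_i\| \leq 2\sqrt{s}\,\gamma_{m+2s}\|A\|\|D_i\|.
\end{align*}
This separates the products from the recursion.
The proof of the inequality does not involve the iterates, and the rest of the argument does not involve $\Qh_{i-1}$ or $\alpha_{i-1}$.
A direct lower bound on $\|D_i\|$, used once, takes the place of the estimate of $\|\alpha_{i-1}\|$ in~\cite{AIM24}.
Table~\ref{tab} lists the differences.
Our only inputs are the textbook error models from which~\cite{AIM24} also starts.

\begin{table}[t]
\centering
\small
\caption{Structure of the analyses with inexact orthonormalization.}\label{tab}
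\begin{tabular}{lccc} \toprule
 & \cite[section~4]{AIM24} & \cite[Appendix~A]{AIM24} & This paper \\ \midrule
Local lemma bounds & errors in $X_i$, $R_i$ & errors in $X_i$, $R_i$ & $W_i - AD_i$ \\
Local lemma involves the iterates & yes & yes & no \\
Bound on $\|\alpha_{i-1}\|$ & implicit & implicit & direct \\
Uses of that bound & three & three & one \\
Givens and Householder & two cases & not specialized & one case \\
Leading constant & $8\sqrt{s}\,\gamma_{m+3s}$ & not evaluated & $5\sqrt{s}\,\gamma_{m+2s}$ \\ \bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section~\ref{sec:analysis} contains the complete proof, and section~\ref{sec:conclusion} concludes the paper.
Appendix~\ref{app}, which the proof does not use, treats more general direction matrices.

\section{Rounding error analysis through the computed corrections}\label{sec:analysis}

We prove Theorem~\ref{th:AIM} in the following sharper form.

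\begin{theorem}\label{th:main}
Let \eqref{rec} be run in finite precision arithmetic from $X_0 = O$ and $R_0 = B$, with Givens or Householder Q-factors, under the error models of section~\ref{sec:models}.
With $p$ as in \eqref{p}, suppose that
\begin{align}
(p+s)(\sqrt{s}+1)\uu \leq \tfrac12 \quad\text{and}\quad (m+2s)\uu < 1. \label{asm}
\end{align}
Then, for $k \geq 1$,
\begin{align}
\|G_{R_k}\| \leq \left(5\sqrt{s}\,\gamma_{m+2s} + \gamma_1\right) k \|A\| \max_{0<i\leq k}\|X_i\| + k\gamma_1 \max_{0<i\leq k}\|R_i\|. \label{bound}
\end{align}
\end{theorem}

No terms of order $\uu^2$ are omitted, and the coefficient matrices $\alpha_i$ are arbitrary.
The proof is given in section~\ref{sec:proof}, after the models and one lemma.

\subsection{Standard error models}\label{sec:models}

Let $\mathbb{F}$ be the set of floating point numbers.
The entries of $A$, $B$, and all computed matrices lie in $\mathbb{F}$, and underflow and overflow are excluded as usual.
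For $Y, Z \in \mathbb{F}^{n\times s}$ and $\alpha \in \mathbb{F}^{s\times s}$, we have \cite[Chapters~2 and~3]{Higham}
\begin{align}
\|\fl(Y \pm Z) - (Y \pm Z)\| &\leq \uu\|Y\pm Z\| \leq \gamma_1\|\fl(Y \pm Z)\|, \label{add}\\
\|\fl(Y\alpha) - Y\alpha\| &\leq \gamma_s\|Y\|\|\alpha\|, \label{mul}\\
\|\fl(AY) - AY\| &\leq \gamma_m\|A\|\|Y\|. \label{mulA}
\end{align}
The second inequality in \eqref{add} holds because the first gives $\|\fl(Y\pm Z)\| \geq (1-\uu)\|Y\pm Z\|$.

A Q-factor $\Qh \in \mathbb{F}^{n\times s}$ computed by Givens rotations or Householder transformations has the form $\Qh = \Omega([I_s\ O]^\top + \Delta)$, where $\Omega \in \mathbb{R}^{n\times n}$ is orthogonal and each column of $\Delta$ has Euclidean norm at most $\gamma_p$ \cite[sections~19.3 and~19.6]{Higham}.
The number $\gamma_p$ is written $\tilde\gamma_\nu$ in \cite{AIM24,Higham}.
Hence the matrix $Q$ of the first $s$ columns of $\Omega$ satisfies
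\begin{align}
Q^\top Q = I_s,\quad \|\Qh - Q\| \leq \sqrt{s}\,\gamma_p,\quad \|\Qh\| \leq \sqrt{s}\,(1+\gamma_p). \label{qr}
\end{align}

The constants are combined by the usual rule \cite[Lemma~3.3]{Higham}
\begin{align}
\gamma_i + \gamma_j + \gamma_i\gamma_j \leq \gamma_{i+j} \quad\text{for}\quad (i+j)\uu<1, \label{gamma}
\end{align}
which follows from $1+\gamma_j = (1-j\uu)^{-1}$ and $(1-i\uu)(1-j\uu) \geq 1-(i+j)\uu$.

\subsection{Local discrepancy between the corrections}

\begin{lemma}\label{lem}
Assume \eqref{asm}, let $\Qh \in \mathbb{F}^{n\times s}$ satisfy \eqref{qr}, and let $\alpha \in \mathbb{F}^{s\times s}$.
Then $D := \fl(\Qh\alpha)$ and $W := \fl(\fl(A\Qh)\alpha)$ satisfy
\begin{align*}
\|W - AD\| \leq 2\sqrt{s}\,\gamma_{m+2s}\|A\|\|D\|.
\end{align*}
\end{lemma}

\begin{proof}
Put $C := \fl(A\Qh)$, so that $\|C\| \leq (1+\gamma_m)\|A\|\|\Qh\|$, and write
\begin{align*}
W - AD &= (W - C\alpha) + (C - A\Qh)\alpha + A(\Qh\alpha - D),\\
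D &= Q\alpha + (\Qh - Q)\alpha + (D - \Qh\alpha).
\end{align*}
Apply the triangle inequality to each line.
By \eqref{mul}--\eqref{gamma} and $\|Q\alpha\| = \|\alpha\|$,
\begin{align}
\|W - AD\| &\leq \left[\gamma_s(1+\gamma_m) + \gamma_m + \gamma_s\right]\|A\|\|\Qh\|\|\alpha\| \leq \gamma_{m+2s}\|A\|\|\Qh\|\|\alpha\|, \label{upper}\\
\|D\| &\geq \left[1 - \sqrt{s}\,\gamma_p - \sqrt{s}\,\gamma_s(1+\gamma_p)\right]\|\alpha\| \geq (1 - \sqrt{s}\,\gamma_{p+s})\|\alpha\|. \label{lower}
\end{align}
By \eqref{asm} and \eqref{qr}, the last factor satisfies
\begin{align*}
1 - \sqrt{s}\,\gamma_{p+s} = \frac{1-(p+s)(\sqrt{s}+1)\uu}{1-(p+s)\uu} \geq \frac{1+\gamma_p}{2} \geq \frac{\|\Qh\|}{2\sqrt{s}}.
\end{align*}
Thus $\|\Qh\|\|\alpha\| \leq 2\sqrt{s}\,\|D\|$, and \eqref{upper} gives the claim.
\end{proof}

\subsection{Summation over the iterations}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
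Let $\mu := \max_{0<i\leq k}\|X_i\|$ and $1 \leq i \leq k$.
With $D_i$ and $W_i$ as in \eqref{DW}, the model \eqref{add} gives
\begin{align*}
X_i = X_{i-1} + D_i + E_i,\quad R_i = R_{i-1} - W_i + F_i,\quad \|E_i\| \leq \gamma_1\|X_i\|,\quad \|F_i\| \leq \gamma_1\|R_i\|.
\end{align*}
Since $G_{R_0} = O$, summing over $i$ yields
\begin{align}
G_{R_k} = \sum_{i=1}^k \left[(W_i - AD_i) - AE_i - F_i\right]. \label{sum}
\end{align}
From $3\uu \leq (m+2s)\uu < 1$ we have $\gamma_1 < \frac12$, so $\|D_i\| = \|X_i - X_{i-1} - E_i\| \leq \frac52\mu$.
By Lemma~\ref{lem}, the $i$th term of \eqref{sum} therefore has norm at most $(5\sqrt{s}\,\gamma_{m+2s} + \gamma_1)\|A\|\mu + \gamma_1\|R_i\|$, which proves \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:AIM}]
Condition \eqref{asmAIM} implies \eqref{asm}, because $p+s \leq c(\nu+s)$.
If $\mu>0$, the right-hand side of \eqref{bound} is strictly smaller than that of \eqref{boundAIM}.
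If $\mu = 0$, then $D_i = O$ for all $i \leq k$, and $W_i = O$ by Lemma~\ref{lem}.
Subtracting zero is exact, so $R_i = B$, and the two sides of \eqref{boundAIM} are $0$ and $k\gamma_1\|B\|$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have derived the residual gap bound of \cite[Theorem~4.1]{AIM24} from one inequality between the two computed corrections.
Under the hypotheses of that theorem, the constant $8\sqrt{s}\,\gamma_{m+3s}$ improves to $5\sqrt{s}\,\gamma_{m+2s}$.
The proof also isolates the role of the orthonormalization: it rules out severe cancellation in the computed product, in the sense that $\|\Qh\|\|\alpha\| \leq 2\sqrt{s}\,\|\fl(\Qh\alpha)\|$.
Givens rotations and Householder transformations enter only through \eqref{qr}, so Theorem~\ref{th:main} holds for any orthonormalization that satisfies \eqref{qr} and \eqref{asm} for some $p \geq 0$.

\appendix
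\section{General direction matrices}\label{app}

The same argument covers the setting of \cite[Appendix~A]{AIM24}.
Let $\sigma_{\min}(\cdot)$ denote the smallest singular value.

\begin{theorem}\label{th:general}
Let \eqref{rec} be run under the models \eqref{add}--\eqref{mulA} from $X_0 = O$ and $R_0 = B$, with matrices $P_i \in \mathbb{F}^{n\times s}$ in place of $\Qh_i$ in \eqref{rec} and \eqref{DW}.
If $(m+2s)\uu<1$ and $\sigma_{\min}(P_i) > \gamma_s\|P_i\|$ for $0 \leq i<k$, then
\begin{align*}
\|G_{R_k}\| \leq \sum_{i=1}^k \frac{\gamma_{m+2s}\|A\|\|P_{i-1}\|}{\sigma_{\min}(P_{i-1}) - \gamma_s\|P_{i-1}\|}\|D_i\| + \gamma_1\sum_{i=1}^k \left(\|A\|\|X_i\| + \|R_i\|\right).
\end{align*}
\end{theorem}

\begin{proof}
Neither \eqref{upper} nor \eqref{sum} uses \eqref{qr}.
In place of \eqref{lower}, the model \eqref{mul} gives $\|D_i\| \geq (\sigma_{\min}(P_{i-1}) - \gamma_s\|P_{i-1}\|)\|\alpha_{i-1}\|$.
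Insert this into \eqref{upper} and take norms in \eqref{sum}.
\end{proof}

Suppose that $P_i = Q_i(I_s + \Delta I_i)$ with $Q_i^\top Q_i = I_s$ and $\|\Delta I_i\| + \gamma_s\|P_i\| < 1$, as in \cite[Theorem~A.1]{AIM24}.
Then $\sigma_{\min}(P_i) \geq 1 - \|\Delta I_i\|$ and $\|D_i\| \leq \frac32(\|X_{i-1}\| + \|X_i\|)$.
Theorem~\ref{th:general} therefore gives the bound stated there, in non-strict form and with its factor $2$ replaced by $\frac32$.

Some condition on the direction matrices is necessary.
In binary arithmetic with rounding to nearest, take $\varepsilon := \uu/2$ and
\begin{align*}
A = \begin{bmatrix} 1 & 1\\ 0 & 1\end{bmatrix},\quad B = I_2,\quad P_0 = \begin{bmatrix} 1 & 1\\ \varepsilon & 0\end{bmatrix},\quad \alpha_0 = P_0^{-1} = \begin{bmatrix} 0 & \varepsilon^{-1}\\ 1 & -\varepsilon^{-1}\end{bmatrix}.
\end{align*}
Then $\fl(AP_0) = P_0$ and all other operations are exact.
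Hence $X_1 = I_2$ and $R_1 = O$, but $\|G_{R_1}\| = 1$ however small $\uu$ is.

\end{document}
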